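# Sufficiency of the maximum principle with free intermediate times: sparse rest-to-rest control of integrating real-pole cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider rest-to-rest optimal control problems on a fixed horizon in which a scalar output must visit prescribed intervals, consecutive ones disjoint, in a prescribed order and at freely chosen times. The free times make these problems nonconvex. For single-input linear plants of order at least two with real poles, one of them at the origin, and no zeros, we prove that every Pontryagin extremal, normal or abnormal, is a global minimizer. The running cost may be any nonnegative lower semicontinuous function of a bounded two-sided control that vanishes exactly at zero. For the $L_0$ cost the optimal control is unique, and we determine its pulse structure. For this cost, point constraints and a horizon longer than the minimum time, we give a combination of stochastic approximation and Newton iterations that converges almost surely from every initial allocation of times, provided a penalty threshold is large enough. An example with complex poles has arbitrarily many non-optimal local minimizers.

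## 1. Introduction

This article asks when the necessary conditions for sparse optimal control with intermediate constraints actually solve the problem. Kumar, Srikant, Chatterjee and Nagahara [KSCN20], building on [DK11], derived a Pontryagin maximum principle (PMP) for problems that combine two features. One is the $L_0$ cost of maximum hands-off control [NQN16, CNQR16]. The other is a list of state constraints at intermediate times, which are themselves decision variables. They proposed to find a zero of the resulting shooting function by stochastic approximation (SA) followed by Newton–Raphson (NR) iterations, and left the analysis open. Two questions remain: is a zero of the shooting function optimal, and will such an algorithm find one?

For linear plants and convex constraints at *fixed* times, normal extremals are optimal by a classical convexity argument [LM67]. Freeing the times destroys this argument, because the average of two trajectories that visit a point at different times need not visit it. In motion planning the difficulty is known as time allocation. It is handled by local descent [MK11] or by convex relaxation [DSR+26]. Second order conditions for extremals, such as those of [AM26], give local optimality only.

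The closest earlier work belongs to approximation theory. Pinkus [Pin88] minimized $\|y^{(n)}\|_{L_p}$ over functions that take given values in a given order. He characterized the unique minimizer for $p=\infty$ and obtained necessary conditions for $p<\infty$. The published uniqueness results for finite $p$ that we know concern orders at most three; see [IU19] and its references.

Our first contribution is a global sufficiency theorem for rest-to-rest transfers. It covers every cascade of two or more real first order blocks, stable or unstable, of which at least one is an integrator. The running cost need not be convex or continuous. For the $L_0$ cost we also prove uniqueness of the optimal control and, for point constraints and a horizon above the minimum time, invertibility of the shooting Jacobian.

The proof slides an extremal in time until it touches a competitor. It then counts sign changes twice, once through the plant and once through the adjoint, and the two counts are incompatible. The sliding is modelled on the method of Berestycki and Nirenberg [BN91]. Counting sign changes around a state–adjoint loop is familiar from the theory of widths [BT92]. These matters occupy §§2–3.

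Our second contribution, in §4, is a convergence theorem for a version of the SA–NR scheme on this class of sparse problems. Our version differs from that of [KSCN20] in two ways. The multipliers are eliminated by a penalized concave maximization, and the SA recursion is truncated as in [CZ86].

## 2. Problem formulation

Let $n\ge2$, $m=n-1$ and $D=d/ds$. The plant is
$$P(D)y=u,\qquad P(z)=zQ(z),\qquad Q(z)=\prod_{j=1}^{m}(z-a_j),\quad a_j\in\mathbb R, \tag{1}$$
with state $x=(y,\dot y,\dots,y^{(m)})$. Up to a gain and a change of coordinates, this is any minimal single-input single-output system of order $n$ with real poles, a pole at the origin, and no zeros. The plant is *at rest* when $\dot y=\dots=y^{(m)}=0$.

The action set $\mathbb U\subset\mathbb R$ is compact and contains $0$, with $u_-:=\min\mathbb U<0<u_+:=\max\mathbb U$. The running cost $c:\mathbb U\to[0,\infty)$ is lower semicontinuous and vanishes exactly at $0$. The *sparse cost* is $c(u)=\lambda\mathbf 1_{\{u\ne0\}}$ with $\lambda>0$.

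Fix $T>0$, $\nu\ge1$, and nonempty closed intervals $G_0,\dots,G_\nu$, called *gates*. We assume that $G_0$ and $G_\nu$ are points and that $G_{k-1}\cap G_k=\emptyset$ for each $k$. Our problem is
$$
\begin{aligned}
\underset{u,\ t_1,\dots,t_{\nu-1}}{\text{minimize}}\quad&J(u)=\int_0^Tc(u(s))\,ds\\
\text{subject to}\quad&\text{(1), with the plant at rest at }0\text{ and }T,\\
&u:[0,T]\to\mathbb U\text{ measurable},\\
&0=t_0<t_1<\dots<t_\nu=T,\quad y(t_k)\in G_k\ \ (0\le k\le\nu).
\end{aligned}\tag{OCP}
$$
A triple $(y,u,t)$ that meets these constraints is an *admissible process*.

Let $g$ be the impulse response of (1), extended by zero to negative times. Then $y(s)=y(0)+\int_0^sg(s-r)u(r)\,dr$. The adjoint enters the Hamiltonian maximum condition through a *switching function*
$$p(s)=\sum_{k=1}^{\nu-1}\mu_k\,g(t_k-s)+\sum_{l=0}^{m}\beta_l\,g^{(l)}(T-s), \tag{2}$$
understood at $s=T$ as a limit from the left. Here $\mu_k$ is the multiplier of the $k$th gate and $\beta$ is the terminal multiplier.

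**Definition 2.1 (Extremal).** An admissible process is an *extremal* if there are $\eta\in\{0,1\}$ and $p$ as in (2), with $(\eta,p)\neq(0,0)$, such that:

- (a) $u(s)$ maximizes $v\mapsto p(s)v-\eta c(v)$ over $\mathbb U$ for a.e. $s$;
- (b) $\mu_k(z-y(t_k))\ge0$ for all $z\in G_k$ and $0<k<\nu$;
- (c) $\mu_k\dot y(t_k)=0$ for $0<k<\nu$.

It is *normal* if $\eta=1$ and *abnormal* if $\eta=0$.

These are the conditions of the PMP, specialized to (OCP). Condition (c) says that the Hamiltonian is continuous at $t_k$. Every local minimizer satisfies them, by [DK11] for continuous $c$ and by [KSCN20] for the sparse cost. Our main result is the converse.

**Theorem 2.2.** *Under the assumptions of this section, every extremal of* (OCP) *is a global minimizer. If an abnormal extremal exists, its control is the only admissible control.*

We say that (OCP) is in *reduced form* if every gate is a point, $G_k=\{b_k\}$, and the increments $b_k-b_{k-1}$ alternate in sign. Any problem with point gates can be put in this form. By the intermediate value theorem, a point that lies between its two neighbours may be deleted.

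For the sparse cost and a problem in reduced form, we define a shooting function. Given $\xi=(\mu,\beta)$ and $t$, put $u=u_+$ where $p>\lambda/u_+$, $u=u_-$ where $p<\lambda/u_-$, and $u=0$ elsewhere. Integrate (1) from rest at $b_0$, and set
$$\Psi(\xi,t)=\Big(\big(y(t_k)-b_k\big)_{0<k<\nu},\ \ x(T)-(b_\nu,0,\dots,0),\ \ \big(\mu_k\dot y(t_k)\big)_{0<k<\nu}\Big).$$
Let $T_{\min}$ be the infimum of the horizons on which an admissible process exists.

**Theorem 2.3.** *Let $c$ be the sparse cost, and suppose that* (OCP) *has an admissible process.*

1. *A minimizer exists, and all minimizers and all extremals have the same control $u^*$.*
2. *Let $T>T_{\min}$, and let $N$ be the number of times the optimal output reverses direction. Then $u^*$ consists of exactly $N+n$ pulses, alternately at $u_+$ and $u_-$, separated by intervals of positive length on which $u^*=0$. The first pulse starts at $0$ and the last ends at $T$.*
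3. *If $T>T_{\min}$ and the problem is in reduced form, then $\Psi$ has exactly one zero $(\xi^*,t^*)$. Near this zero, the derivative of $\Psi$ is Lipschitz and invertible.*

**Remark 2.4.** Theorem 2.2 also covers normal extremals under an additional sparsity budget $\|u\|_{L_0}\le r$. Such an extremal, with budget multiplier $\kappa\ge0$, is an extremal for the running cost $c+\kappa\mathbf 1_{\{u\ne0\}}$. It therefore minimizes that cost, and complementary slackness shows that it minimizes $J$ within the budget.

**Remark 2.5.** The assumption of real poles cannot be dropped (Example 4.3). We make no claim for nonlinear plants, plants with zeros or without an integrator, several outputs, or budgets at intermediate times.

## 3. Proof of the main results

We first describe the shape of extremals (§3.1). We then eliminate the control, which leaves a function of the intermediate times alone (§3.2). The sliding argument shows that all its critical points are minimizers (§3.3). The two theorems follow in §§3.4–3.5.

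In §§3.1–3.3 there are $N\ge0$ intermediate times, which range over
$$\Delta=\{t:\ 0=t_0<t_1<\dots<t_N<t_{N+1}=T\}.$$
The intervals $(t_{i-1},t_i)$ are called *legs*. Let $S_t$ be the space of functions (2) with the knots $t_1,\dots,t_N$; its dimension is $N+n$. Each $p\in S_t$ is analytic on each closed leg, and $p^{(m-1)}$ is Lipschitz. Since $Q(D)g$ is the unit step,
$$\chi(s):=Q(-D)p(s)=\beta_0+\sum_{t_i>s}\mu_i \tag{3}$$
is constant on each leg. For every rest-to-rest trajectory,
$$\int_0^Tpu=\sum_{i=1}^N\mu_i\big(y(t_i)-y(0)\big)+\beta_0\big(y(T)-y(0)\big)=\int_0^T\chi\dot y. \tag{4}$$

### 3.1. Counting sign changes

An *alternation of length $r$* for a function $f$ is a sequence $A_1<\dots<A_r$ of sets of positive measure on which $f$ has alternating strict signs. For continuous $f$ we may use points instead of sets. Write $\operatorname{alt}f$ for the supremum of the lengths.

**Lemma 3.1 (Rolle).** *Let $f\not\equiv0$ be absolutely continuous on a compact interval, let $a\in\mathbb R$, and put $f_1=(D-a)f$.*

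- *(a) An alternation of $f$ of length $r$ yields one of $-f_1$ of length $r-1$ with the same first sign.*
- *(b) If $f$ vanishes at one endpoint, then $\operatorname{alt}f_1\ge\operatorname{alt}f$. If $f$ vanishes at both, an alternation of $f$ of length $r$ yields one of $f_1$ of length $r+1$ with the same first sign.*
- *(c) If $f$ vanishes at both endpoints and $\{f\ne0\}$ has at least $r$ components, then $\operatorname{alt}f_1\ge r+1$. Equality forces exactly $r$ components, of alternating signs.*
- *(d) If $f$ has finitely many zeros and does not change sign at some interior zero, then $\operatorname{alt}f_1\ge\operatorname{alt}f+1$.*

*Proof.* We have $(e^{-as}f)'=e^{-as}f_1$. Suppose that $s<s'$ and $f(s)\le0\le f(s')$, with the two values not both zero. Then $f_1>0$ on a subset of $(s,s')$ of positive measure. The same holds with the signs reversed.

For (a) and (b), apply this to consecutive points of the alternation, together with the vanishing endpoints. For (c) and (d), apply it to one point in each component of $\{f\neq0\}$ and to the zeros that bound the component. ∎

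**Lemma 3.2 (Shape).** *Let $t\in\Delta$ and $p\in S_t$. Let $(y,u)$ be a rest-to-rest trajectory for which $\{\dot y\neq0\}$ has at least $N+1$ components. Suppose that, for $s,s'$ in a set of full measure,*
$$\big(u(s)-u(s')\big)\big(p(s)-p(s')\big)\ge0,\qquad u(s)\ne0\ \Rightarrow\ p(s)u(s)>0. \tag{5}$$
*Then:*

1. *$p$ has exactly $N+m$ maximal intervals of strict monotonicity. In the interior of each, $\dot p\ne0$ and $p$ changes sign. The zeros of $p$ thus divide $[0,T]$ into $N+n$ intervals, called lobes.*
2. *In each lobe, $\{u\neq0\}$ is, up to a null set, an interval of positive length that contains the peak of $|p|$. We call it a pulse.*
3. *$\dot y$ has exactly $N$ zeros $\theta_1<\dots<\theta_N$ in $(0,T)$, and it changes sign at each.*
4. *Let $C_j$ be the closed gap, possibly a point, between pulses $j$ and $j+1$. Then $C_i<\theta_i<C_{i+m}$.*
5. *If the increments $y(t_i)-y(t_{i-1})$ have alternating signs $\varepsilon_i$, then $\varepsilon_i\mu_i>0$ for $1\le i\le N$.*

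*Proof.* We have $u=Q(D)\dot y$. Apply Lemma 3.1(c) to the first factor of $Q$ and Lemma 3.1(b) to the others. Then use (5) and Lemma 3.1(a). This gives
$$N+n\le\operatorname{alt}u\le\operatorname{alt}p\le\operatorname{alt}\chi+m\le N+n. \tag{6}$$
Equality holds throughout. Hence $\chi$ has alternating strict signs on the legs, and $\{\dot y\ne0\}$ has exactly $N+1$ components, of alternating signs.

The function $\varphi=\prod_{j\ge2}(D+a_j)\dot p$ is a multiple of $e^{-a_1s}$ on each leg. Therefore
$$N+n=\operatorname{alt}p\le\operatorname{alt}\dot p+1\le\operatorname{alt}\varphi+m\le N+n.$$
So $\varphi$ vanishes on no leg, $\dot p$ has finitely many zeros, and $\operatorname{alt}\dot p=N+m$. If $m\geq2$, Lemma 3.1(d) excludes interior zeros of $\dot p$ without a change of sign. If $m=1$, then $\dot p=\varphi$ and the intervals of monotonicity are the legs. Since $p$ changes sign $N+m$ times, (1) follows.

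Since $\operatorname{alt}u=N+n$, the control is nonzero on a set of positive measure in every lobe. Together with (5), this gives (2).

For (3), it remains to exclude that $\dot y$ vanishes on an interval. There $u=0$, so the interval lies between two pulses of opposite signs. It splits the trajectory into two nontrivial rest-to-rest pieces, with $r_1$ and $r_2$ components, where $r_1+r_2=N+1$. Counting on each piece gives $\operatorname{alt}u\ge(r_1+m)+(r_2+m)>N+n$, which contradicts (6).

On $[0,\theta_i]$, Lemma 3.1(c) and the first part of Lemma 3.1(b) give $\operatorname{alt}u\ge i+1$. On $[\theta_i,T]$ they give $\operatorname{alt}u\ge N+2-i$. These two bounds are (4).

Finally, let $\chi_i$ be the value of $\chi$ on $(t_{i-1},t_i)$. The products $\chi_i(y(t_i)-y(t_{i-1}))$ all have the same sign. By identity (4), their sum is $\int pu>0$. So $\chi_i$ has the sign $\varepsilon_i$, and so does $\mu_i=\chi_i-\chi_{i+1}$. ∎

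We also use the Schoenberg–Whitney theorem [SW53], in the form with multiple knots due to Karlin and Ziegler [KZ66]; see also [Kar68, Chapter 10].

**Theorem 3.3 (Schoenberg–Whitney, Karlin–Ziegler).** *Let $0<x_1\le\dots\le x_k<T$, with no value occurring more than twice. Put $f_j=g(x_j-\cdot)$, except that $f_j=\dot g(x_j-\cdot)$ when $x_j=x_{j-1}$. Put $f_{k+1+l}=g^{(l)}(T-\cdot)$ for $0\le l\le m$. Let $0\le s_1<\dots<s_{k+n}\le T$, with no $s_l$ at a double knot if $n=2$. Then $\det[f_j(s_l)]\ge0$. The inequality is strict if and only if $s_j<x_j<s_{j+n}$ for $1\le j\le k$.*

### 3.2. The problem with fixed times

Fix numbers $b_0,\dots,b_{N+1}$ whose increments $b_i-b_{i-1}$ have alternating signs $\varepsilon_i$, and put $\varepsilon_0=-\varepsilon_1$.

Call a convex function $L:\mathbb R\to[0,\infty)$ a *regular cost* if it vanishes exactly at $0$ and satisfies $v^2/C-C\le L(v)\le C(1+v^2)$ for some $C>0$. No differentiability is required. The conjugate $L^*$ then satisfies bounds of the same form, and $\partial L^*(0)=\{0\}$.

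For a regular cost and $t\in\Delta$, define
$$E(t)=\min\Big\{\int_0^TL(u):\ u\in L_2,\ \ y\text{ is rest-to-rest},\ \ y(t_i)=b_i\ \ (0\le i\le N+1)\Big\}.$$
The objective is convex, continuous and coercive, and the $N+n$ linear constraints on $u$ are independent. Hence the minimum is attained, and Lagrange duality gives
$$E(t)=\max_\xi\Lambda(\xi,t),\qquad\Lambda(\xi,t)=\sum_{i=1}^N\mu_i(b_i-b_0)+\beta_0(b_{N+1}-b_0)-\int_0^TL^*(p).$$
A feasible $u$ and a multiplier $\xi$ are both optimal exactly when $u\in\partial L^*(p)$ a.e.

Lemma 3.2 applies to every such pair. In particular, $p$ takes each value finitely often. Since $\partial L^*$ is single-valued outside a countable set, the optimal control is unique.

**Lemma 3.4.** *The maximizer $\xi(t)$ is unique and continuous in $t$. The function $E$ is $C^1$ on $\Delta$, has compact sublevel sets, and satisfies*
$$\partial_iE(t)=-\mu_i\,\dot y(t_i). \tag{7}$$
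*Moreover, let $(\tilde y,\tilde u)$ go from rest at $b_0$ to rest at $b_{N+1}$, with $\varepsilon_i(\tilde y(t_i)-b_i)\ge0$ for $1\le i\le N$. Then*
$$\int_0^TL(\tilde u)\ge E(t), \tag{8}$$
*with equality only if $\tilde u$ is the optimal control for $E(t)$.*

*Proof.* Let $p$ and $\hat p$ both be optimal, so that $u\in\partial L^*(p)\cap\partial L^*(\hat p)$ a.e. On each lobe of $p$ the control is somewhere nonzero, and it tends to $0$ at the zeros of $p$. So the interior of the $j$th lobe contains a point $s_j$ such that $u$ is not a.e. constant on any neighbourhood of $s_j$.

Suppose $p(s_j)\ne\hat p(s_j)$. Then some number $\rho$ lies strictly between $p$ and $\hat p$ near $s_j$. Monotonicity of $\partial L^*$ forces $u=(L^*)'(\rho)$ there, a contradiction. Thus $p(s_j)=\hat p(s_j)$ for all $j$.

It follows that $\operatorname{alt}(p+r(\hat p-p))\ge N+n$ for every real $r$. As in (6), the step function $\chi+r(\hat\chi-\chi)$ vanishes on no leg for any $r$, so $\hat\chi=\chi$. Hence $\hat p-p$ solves $Q(-D)q=0$. A nonzero solution has at most $m-1$ real zeros, so $\hat p=p$.

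The function $-\Lambda$ is continuous, and coercive in $\xi$ locally uniformly in $t$. Its unique minimizer is therefore continuous in $t$.

For parameters near $(\xi(t),t)$, the function $p$ is nonconstant on each leg. Then $L^*$ is differentiable at $p(s)$, and $\partial L^*$ is continuous there, for a.e. $s$. By dominated convergence, $\Lambda$ is $C^1$ near $(\xi(t),t)$. At that point,
$$\partial_{t_i}\Lambda=-\mu_i\int_0^T\dot g(t_i-s)u(s)\,ds=-\mu_i\dot y(t_i).$$
The difference $E(t')-E(t)$ lies between $\Lambda(\xi(t),t')-\Lambda(\xi(t),t)$ and $\Lambda(\xi(t'),t')-\Lambda(\xi(t'),t)$. This proves that $E$ is $C^1$ and gives (7).

A bound on $E$ bounds $u$ in $L_2$, and hence bounds $\dot y$ uniformly. Since $b_i\neq b_{i-1}$, the lengths of the legs are then bounded below. So the sublevel sets are compact.

Finally, Fenchel's inequality, identity (4) and Lemma 3.2(5) give
$$\int L(\tilde u)\ge\int\big(p\tilde u-L^*(p)\big)=E(t)+\sum_i\mu_i\big(\tilde y(t_i)-b_i\big)\ge E(t).$$
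Equality forces $\tilde u\in\partial L^*(p)$ a.e., so that $\tilde u=u$. ∎

### 3.3. The sliding argument

**Proposition 3.5.** *For a regular cost, every critical point of $E$ is a local minimizer.*

*Proof.* We may assume $N\ge1$. Let $t$ be critical, with associated $y,u,p,\mu$. By (7) and Lemma 3.2, $\dot y(t_i)=0$ and $y$ is strictly monotone on each leg.

Choose $\delta>0$ such that every leg of $t$ is longer than $3\delta$. Since $p(0)$ and $p(T)$ are nonzero and $\xi(\cdot)$ is continuous, we may also arrange the following. Whenever $\|t'-t\|_\infty\le\delta$, the switching function of $t'$ has no zero in $[0,2\delta]\cup[T-2\delta,T]$.

Suppose that $t$ is not a local minimizer.

*Step 1: a competitor.* For small $\kappa>0$, the function $E(t')+\kappa\|t'-t\|_\infty$ attains its minimum over the cube $\|t'-t\|_\infty\le\delta$ at some $\tilde t\ne t$. Put $d=\|\tilde t-t\|_\infty$, and mark the objects associated with $\tilde t$ by tildes.

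The gradient $\nabla E(\tilde t)$ is nonzero, since otherwise a move toward $t$ would lower the penalized function. Moving one coordinate at a time shows that
$$\partial_iE(\tilde t)>0\ \Rightarrow\ \tilde t_i=t_i-d,\qquad\partial_iE(\tilde t)<0\ \Rightarrow\ \tilde t_i=t_i+d.$$
Time reversal replaces $a_j$ by $-a_j$ and $L(v)$ by $L((-1)^nv)$. It preserves our assumptions and interchanges these two cases.

We may therefore assume that some partial derivative is positive. Let $k$ be the largest such index. By (7) and Lemma 3.2(5),
$$\tilde t_k+d=t_k,\qquad\varepsilon_k\dot{\tilde y}(\tilde t_k)<0,\qquad\varepsilon_{k+1}\dot{\tilde y}(\tilde t_{k+1})\ge0. \tag{9}$$
When $k=N$, the last inequality holds because the plant is at rest at $T$.

We claim that
$$\varepsilon_{k+1}\big(\tilde y(s)-b_{k+1}\big)<0\qquad\text{for }\tilde t_k\le s<\tilde t_{k+1}. \tag{10}$$
The $j$th leg of $\tilde t$ contains a point where $\dot{\tilde y}$ has the sign $\varepsilon_j$. Since $\tilde y$ has exactly $N+1$ monotone pieces, this point lies in the $j$th piece. By (9), piece $k+1$ does not end before $\tilde t_{k+1}$. So on $[\tilde t_k,\tilde t_{k+1}]$ the function $\varepsilon_{k+1}\tilde y$ possibly decreases at first and then strictly increases. It starts below its final value, which proves (10).

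*Step 2: the count through the plant.* Extend both outputs to $\mathbb R$ by constants and both controls by zero. For $d\le h<2\delta$, put
$$w_h(s)=\tilde y(s)-y(s+h).$$
This function vanishes outside $[-h,T]$. If $h>d$, then
$$t_i-h<\tilde t_i<t_{i+1}-h\qquad(0\le i\le N). \tag{11}$$
So $y(\tilde t_i+h)$ lies strictly between $b_i$ and $b_{i+1}$. Hence $w_h(\tilde t_i)$ has the sign $\varepsilon_i$ for $0\le i\le N$.

We now find two more alternations. By (9), $w_d(\tilde t_k)=0$ and $\varepsilon_k\dot w_d(\tilde t_k)<0$. Choose $s'\in(\tilde t_k,t_{k+1}-d)$ with $\varepsilon_kw_d(s')<0$. Fix $h>d$ so close to $d$ that $\varepsilon_kw_h(s')<0$ and $s'<s'':=t_{k+1}-h$. Then $s''<\tilde t_{k+1}$, and by (10) the value $w_h(s'')=\tilde y(s'')-b_{k+1}$ has the sign $\varepsilon_k$.

Inserting $s'$ and $s''$ after $\tilde t_k$ gives an alternation of $w_h$ of length $N+3$ with first sign $\varepsilon_0$. By Lemma 3.1(b), the function
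$$e:=P(D)w_h=\tilde u-u(\cdot+h)$$
has an alternation of length $N+n+3$ with first sign $\varepsilon_0$.

By the choice of $\delta$, the function $e$ does not change sign on $(-h,0)$ or on $(T-h,T)$. Discard the first and last members of the alternation. We conclude:

$(*)$ On $I=(0,T-h)$, the function $e$ has an alternation of length $N+n+1$ with first sign $\varepsilon_1$.

*Step 3: the count through the adjoint.* Put $q=\tilde p-p(\cdot+h)$ on $I$. The map $\partial L^*$ is monotone, and it is single-valued at $\tilde p(s)$ for a.e. $s$. So $q$ has the same strict sign as $e$ at almost every point where $e\ne0$.

Thus $(*)$ holds for $q$. By Lemma 3.1(a), applied $m$ times, the step function $Q(-D)q$ has an alternation of length $N+2$ with first sign $\varepsilon_1$. Its jumps therefore contain a subsequence of length $N+1$ with the signs $-\varepsilon_1,\varepsilon_1,-\varepsilon_1,\dots$

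On the other hand, by (3), this step function jumps by $\mu_i$ at $t_i-h$ and by $-\tilde\mu_i$ at $\tilde t_i$. By (11) and Lemma 3.2(5), the signs of its $2N$ jumps are, in order,
$$\varepsilon_1,\ -\varepsilon_1,\ -\varepsilon_1,\ \varepsilon_1,\ \varepsilon_1,\ -\varepsilon_1,\ \dots$$
This list has $N+1$ runs of equal signs, and the first run has the sign $\varepsilon_1$. An alternating subsequence that starts with $-\varepsilon_1$ thus has length at most $N$. This is a contradiction. ∎

The passage from local to global is a mountain pass argument; compare [PS85].

**Proposition 3.6.** *For a regular cost, every sublevel set of $E$ is connected, and every critical point of $E$ is a global minimizer.*

*Proof.* Let $Z_a$ be the set of critical points at level $a$; it is closed. By Proposition 3.5, each of its points has an open neighbourhood on which $E\ge a$. Every point of $\{E\le a\}$ in that neighbourhood is then a local minimizer at level $a$. So $Z_a$ is both open and closed in $\{E\le a\}$.

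Take $t',t''\in\Delta$ and put $a_0=\max(E(t'),E(t''))$. Let $a$ be the infimum of the levels at which both points lie in one component of the sublevel set. A nested intersection of compact connected sets is connected, so some compact connected set $K\subset\{E\le a\}$ contains both points.

Suppose $a>a_0$. Then $K\not\subset Z_a$, and hence $K\cap Z_a=\emptyset$. For small $r>0$, the map
$$t\mapsto t-r\,(E(t)-a_0)_+\nabla E(t)$$
fixes $t'$ and $t''$ and sends $K$ into $\{E<a\}$. This contradicts the definition of $a$. So $a=a_0$, and the sublevel sets are connected.

Consequently, a nonempty $Z_a$ equals $\{E\le a\}$, which means that $a=\min E$. ∎

### 3.4. Proof of Theorem 2.2

Take an extremal, and retain only the intermediate gates with $\mu_k\ne0$. Renumber their times as $t_1<\dots<t_N$, and put $b_i=y(t_i)$ for $0\le i\le N+1$.

We have $\dot y(t_i)=0$ by condition (c). Also, $y$ is nonconstant on each leg, because consecutive gates of the original problem are disjoint. So $\{\dot y\ne0\}$ has a component in each of the $N+1$ legs.

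Suppose that (5) holds; we verify this in each case below. By Lemma 3.2, $y$ is then strictly monotone on the legs, the increments of $b$ alternate, and $\varepsilon_i\mu_i>0$. Let $(\tilde y,\tilde u)$ be any admissible trajectory, and let $\tilde t\in\Delta$ be its times at the retained gates. Condition (b) gives
$$\varepsilon_i\big(\tilde y(\tilde t_i)-b_i\big)\ge0\qquad(1\le i\le N). \tag{12}$$

**The normal case.** Put
$$W(\rho)=\max_{v\in\mathbb U}\big(\rho v-c(v)\big).$$
This function is convex, Lipschitz and nonnegative, with $W(0)=0$. As $\rho\to0$, the maximizers satisfy $c(v)\to0$, so they tend to $0$ by lower semicontinuity. Thus $\partial W(0)=\{0\}$. Condition (a) gives $u\in\partial W(p)$, so (5) holds.

Choose $R>\max|p|$, and define $L$ through its conjugate:
$$L^*(\rho)=W(\rho)+(|\rho|-R)_+^2. \tag{13}$$
Then $L$ is a regular cost and $L\le c$ on $\mathbb U$. Along the extremal we have $u\in\partial L^*(p)$ and $L(u)=pu-W(p)=c(u)$.

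Hence $E(t)=J(u)$, and $t$ is critical by (7). By (12), (8) and Proposition 3.6,
$$J(\tilde u)\ge\int_0^TL(\tilde u)\ge E(\tilde t)\ge E(t)=J(u). \tag{14}$$

**The abnormal case.** Now $p\not\equiv0$, with $u=u_+$ where $p>0$ and $u=u_-$ where $p<0$.

We first show that $p$ vanishes identically on no leg. Otherwise, take a maximal block $[\alpha,\omega]$ of consecutive legs on each of which $p\not\equiv0$, say $r$ legs. After reversing time if necessary, we may assume $\omega<T$. Then $p,\dots,p^{(m-1)}$ vanish at $\omega$, and they also vanish at $\alpha$ if $\alpha>0$. We count on $[\alpha,\omega]$ with Lemma 3.1.

- If $\alpha=0$, then $\operatorname{alt}u\ge r+1$ and $\operatorname{alt}\chi\ge\operatorname{alt}p$.
- If $\alpha>0$, then $\operatorname{alt}u\ge r+2-m$ and $\operatorname{alt}\chi\ge\operatorname{alt}p+m$.

Since $\operatorname{alt}p=\operatorname{alt}u$ on the block, both cases contradict $\operatorname{alt}\chi\le r$. So $p\ne0$ a.e., and (5) holds.

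Next consider the regular costs $L_j(v)=v^2+j\operatorname{dist}(v,[u_-,u_+])^2$, with value functions $E_j$. Put
$$A=\bigcap_{j\ge1}\big\{E_j\le T\max(u_-^2,u_+^2)\big\}.$$
By Proposition 3.6, this is a nested intersection of compact connected sets, so $A$ is connected. By (12) and (8), it contains the retained times of every admissible process. Taking weak limits of the optimal controls for $E_j$ shows the following. Each $\tilde t\in A$ admits a rest-to-rest trajectory with $\tilde u\in[u_-,u_+]$ and $\tilde y(\tilde t_i)=b_i$ for all $i$.

We show that $t$ is isolated in $A$. Let $z_1<\dots<z_{N+m}$ be the zeros of $p$. By Lemma 3.2(4), we have $z_i<\tilde t_i<z_{i+m}$ for all $\tilde t$ near $t$. By Theorem 3.3, there is a unique $\tilde p\in S_{\tilde t}$ with $\tilde p(0)=p(0)$ and $\tilde p(z_j)=0$ for all $j$. Its coefficients depend continuously on $\tilde t$, so $\varepsilon_i\tilde\mu_i>0$ for $\tilde t$ near $t$.

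As a function of $s$, $\tilde p$ is a multiple of the determinant of Theorem 3.3 at the points $s,z_1,\dots,z_{N+m}$. Putting these points in increasing order shows that $\tilde pp\ge0$. Hence $\tilde p(\tilde u-u)\le0$. For $\tilde t\in A$ near $t$, identity (4) now gives
$$0\ge\int_0^T\tilde p\,(\tilde u-u)=\sum_i\tilde\mu_i\big(b_i-y(\tilde t_i)\big).$$
Each term is nonnegative, and it is positive unless $\tilde t_i=t_i$. So $\tilde t=t$.

Since $A$ is connected, $A=\{t\}$. For any admissible control $\tilde u$, (4) and (12) then give $\int p(\tilde u-u)\ge0$. But $p(\tilde u-u)\le0$ and $p\ne0$ a.e., so $\tilde u=u$. ∎

### 3.5. Proof of Theorem 2.3

**Existence and shape.** Replace $\mathbb U$ by $[u_-,u_+]$ and $c$ by the convex cost $\lambda\max(v/u_+,v/u_-)$. This does not change $W$. The new problem has a minimizer by weak compactness; the intermediate times stay apart because $\dot y$ is uniformly bounded. By [DK11], the minimizer is an extremal.

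As shown in §3.4, Lemma 3.2 applies to it. So $p$ takes each value finitely often, and $u\in\{u_-,0,u_+\}$ a.e. The process is therefore also an extremal for the sparse cost, and it is optimal by Theorem 2.2.

If an abnormal extremal exists, uniqueness of the control is part of Theorem 2.2. This cannot happen when $T>T_{\min}$, since a shorter manoeuvre can be translated within $[0,T]$ to give different admissible controls. Assertion 2 now follows from Lemma 3.2.

From here on we fix a normal extremal, retain its $N$ gates as in §3.4, and let $\Psi$ be the shooting function for the data $b$.

**The Jacobian.** The control has $2(N+m)$ switching times $s_j$ in $(0,T)$, and $\dot p(s_j)\ne0$ at each. If $n\ge3$, then $\dot g$ is locally Lipschitz. If $n=2$, no $s_j$ is a knot, because the legs are the intervals of monotonicity of $p$. In both cases, the switching times and $\Psi$ have Lipschitz derivatives in $(\xi,t)$ near the extremal.

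Define the positive measure
$$\sigma=\sum_j\frac{|u(s_j+)-u(s_j-)|}{|\dot p(s_j)|}\,\delta_{s_j},$$
and let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(\sigma)$. A variation $q$ of $p$ produces the variation $q\sigma$ of $u$. So the derivative in $\xi$ of the first two blocks of $\Psi$ is the Gram matrix $\Gamma$ of the basis of $S_t$.

Let $\mathbf z$ consist of the left endpoints of $C_1,\dots,C_{N+m}$ and the right endpoint of $C_{N+m}$. By Lemma 3.2(4), these $N+n$ switching times satisfy the strictness condition of Theorem 3.3. Hence $\det\Gamma>0$. If $N=0$, this is the whole Jacobian, so assume $N\geq1$.

Put $d_i=\dot g(t_i-\cdot)$, so that $\partial p/\partial t_i=\mu_id_i$. Let $r_i$ be $d_i$ minus its orthogonal projection onto $S_t$. Since $\dot y(t_i)=0$, the Schur complement of $\Gamma$ in the Jacobian is
$$B_{ij}=\delta_{ij}\,\mu_i\ddot y(t_i)+\mu_i\mu_j\langle r_i,r_j\rangle. \tag{15}$$
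We show that $B$ is strictly diagonally dominant.

Let $D_0$ be the determinant of Theorem 3.3 for the knots $t$, and let $D_i$ be the one with $t_i$ doubled. Moving the row $d_i$ to the last position multiplies $D_i$ by $(-1)^{N-i+n}$. The Cauchy–Binet formula therefore gives
$$
\begin{aligned}
\langle r_i,r_j\rangle\det\Gamma&=(-1)^{i+j}\sum_{|\mathbf s|=N+n+1}\sigma_{\mathbf s}\,D_i(\mathbf s)D_j(\mathbf s),\\
r_i(0)\det\Gamma&=(-1)^{i}\sum_{|\mathbf s|=N+n}\sigma_{\mathbf s}\,D_0(\mathbf s)D_i(0,\mathbf s),\\
r_i(T)\det\Gamma&=(-1)^{N-i+n}\sum_{|\mathbf s|=N+n}\sigma_{\mathbf s}\,D_0(\mathbf s)D_i(\mathbf s,T).
\end{aligned}
$$
Here $\mathbf s$ runs over increasing tuples of switching times, and $\sigma_{\mathbf s}$ is the product of their masses.

All three sums are nonnegative. The second is positive, because its term $\mathbf s=\mathbf z$ is positive by Lemma 3.2(4) and Theorem 3.3. Since the $\mu_i$ alternate in sign, $B_{ij}\ge0$ for $i\ne j$.

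Invariance of the plant under time translation gives the row sums. Extend $u$ by zero. Its distributional derivative is
$$du=\dot p\,\sigma+u(0+)\,\delta_0-u(T-)\,\delta_T.$$
We have $\int d_i\,du=\ddot y(t_i)$ and $\int g(t_j-s)\,du(s)=\dot y(t_j)=0$. We also have
$$\int g^{(l)}(T-s)\,du(s)=\int_0^T g^{(l+1)}(T-s)u(s)\,ds=0\qquad(0\le l\le m).$$
This holds because the plant ends at rest and $g^{(n)}$ is a combination of $\dot g,\dots,g^{(m)}$ on $(0,\infty)$.

Thus $du$ annihilates $S_t$, and $\int r_i\,du=\ddot y(t_i)$. Since $\dot p+\sum_j\mu_jd_j\in S_t$, this identity reads
$$\sum_jB_{ij}=\mu_iu(0+)\,r_i(0)-\mu_iu(T-)\,r_i(T).$$
The numbers $\mu_i$, $u(0+)$ and $u(T-)$ have the signs $(-1)^{i-1}\varepsilon_1$, $\varepsilon_1$ and $(-1)^{N+m}\varepsilon_1$, respectively. Hence $\mu_iu(0+)r_i(0)<0\le\mu_iu(T-)r_i(T)$.

So $B$ has nonnegative off-diagonal entries and negative row sums. It is strictly diagonally dominant, and the Jacobian of $\Psi$ is invertible.

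**Uniqueness.** Take $L$ from (13). For $t'$ near $t$, the optimal switching function stays in $(-R,R)$. Critical points of $E$ near $t$ therefore give zeros of $\Psi$ near the extremal, so $t$ is an isolated critical point.

The set of minimizers of $E$ is connected by Proposition 3.6, so it equals $\{t\}$. For any optimal $\tilde u$, equality holds throughout (14). Hence $\tilde t=t$, and $\tilde u=u$ by Lemma 3.4. This completes assertion 1.

Finally, let the problem be in reduced form with $T>T_{\min}$. Every admissible output reverses direction at least $\nu-1$ times, so all gates are retained, by Lemma 3.2(3). The zeros of $\Psi$ are the normal extremals together with their multipliers. The unique control determines $t$ as the zeros of $\dot y$. Lemma 3.4, with $R$ large enough for any two given candidates, determines $\xi$. This proves assertion 3. ∎

## 4. Computation and examples

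### 4.1. A convergent hybrid algorithm

Consider the sparse problem in reduced form with $T>T_{\min}$ and $N=\nu-1\ge1$. Let $p^*$ be the switching function of the unique zero of $\Psi$. Fix a threshold $R>\max|p^*|$, and take $L$ from (13). As with an exact penalty parameter, every sufficiently large $R$ serves.

For $t\in\Delta$, maximize the concave function $\Lambda(\cdot,t)$, integrate the plant with $u\in\partial L^*(p)$, and put
$$\Phi(t)=\big(\mu_i\dot y(t_i)\big)_{i=1}^N=-\nabla E(t).$$
This is the last block of the shooting function after the other blocks have been solved. The penalty in (13) makes $\Phi$ well defined and continuous on all of $\Delta$, including times that the bounded actuator cannot realize.

Choose any $t^0\in\Delta$. Let $K_j$ be the compact set of $t\in\Delta$ whose legs are all at least $2^{-j}$ times as long as the shortest leg of $t^0$. Let the deterministic step sizes $\gamma_k>0$ satisfy $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. Let $(M_k)$ be martingale differences with uniformly bounded second moments.

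**Algorithm 1.** Start with $k=j=0$ and repeat the following steps.

1. *SA step.* Compute $t'=t^k+\gamma_k(\Phi(t^k)+M_{k+1})$. If $t'\in K_j$, put $t^{k+1}=t'$. Otherwise reset: put $t^{k+1}=t^0$ and increase $j$ by one.
2. *NR trial.* Run Newton's method for $\Phi$ from $t^{k+1}$. Continue as long as the Newton step is defined, stays in $K_{j+1}$, and at least halves $\|\Phi\|$. At the first failure, discard the trial, increase $k$ by one, and return to step 1.

**Theorem 4.1.** *Under the assumptions of this subsection, the following hold almost surely for each $t^0\in\Delta$. The SA steps, run on their own, undergo finitely many resets and converge to the optimal times $t^*$. In Algorithm 1, some NR trial is never discarded, and it converges quadratically to $t^*$.*

*Proof.* By Proposition 3.6 and §3.5, $t^*$ is the only zero of $\Phi$. Near $t^*$ the derivative of $\Phi$ is Lipschitz, and at $t^*$ it is the invertible matrix (15).

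The series $\sum\gamma_kM_{k+1}$ converges almost surely. Fix such a sample path, and put $\zeta_k=\sum_{l\ge k}\gamma_lM_{l+1}$, so that $\zeta_k\to0$. Let $z^k=t^k+\zeta_k$. The candidate in step 1 is $z'-\zeta_{k+1}$, where
$$z'=z^k-\gamma_k\nabla E(z^k-\zeta_k).$$

Take $\min E<a'<a<b$. The gradient is uniformly continuous near the compact set $\{E\le b\}$, and it is bounded away from zero on $\{a'\le E\le b\}$. So there is $\kappa>0$ such that, for all large $k$,
$$E(z^k)\le b\quad\Longrightarrow\quad E(z')\le\max\{a,\ E(z^k)-\kappa\gamma_k\}. \tag{16}$$

Suppose there are infinitely many resets, and take $b=E(t^0)+1$. After a late reset, (16) keeps all candidates in a fixed compact subset of $\Delta$. For large $j$ this subset lies in $K_j$, so no further reset occurs. This is a contradiction.

The iterates therefore stay in a single $K_j$, and $E(z^k)$ is bounded for large $k$. By (16) and $\sum\gamma_k=\infty$, we get $\limsup E(z^k)\le a$ for every $a>\min E$. Hence $t^k\to t^*$.

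If every NR trial were discarded, the SA steps would continue forever, and trials would start arbitrarily close to $t^*$. For the final value of $j$, the point $t^*$ lies in the interior of $K_{j+1}$. By the local convergence theorem for Newton's method, such a trial passes every test, a contradiction.

A trial that is never discarded stays in a compact set and drives $\Phi$ to zero. It therefore converges to $t^*$, and the local theorem gives the quadratic rate. ∎

### 4.2. Examples

**Example 4.2 (Plants covered).** Chains of two or more integrators are of the form (1), with or without first order actuator lags.

So is opinion dynamics along a weighted path of $n\ge2$ agents, $\dot x=-\mathcal Lx+e_1u$, with output $y=x_n$. Here $\mathcal L$ is the graph Laplacian. The transfer function is the product of the edge weights divided by $\det(zI+\mathcal L)$. The poles are real and one of them is zero. The rest states are the consensus states.

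Suppose that the opinion of the last agent must pass through $N$ prescribed turning values between two consensus states, and that $T>T_{\min}$. Then the sparsest campaign is unique and consists of exactly $N+n$ pulses.

**Example 4.3 (Complex poles).** Consider a harmonic oscillator followed by an integrator:
$$\dddot y+\dot y=u,\qquad\mathbb U=[-1,1],\qquad c=\mathbf 1_{\{u\ne0\}}.$$
The output must go from rest at $0$, through the value $1$, to rest at $0$. We show that for $T\ge4\pi K$ there are $K$ normal extremals that are local minimizers with distinct costs.

Here $g(r)=1-\cos r$ for $r\ge0$. For $1\le k\le K$, put $t_1=2\pi k$, and let $\omega\in(0,2\pi)$ solve $\omega+2\sin(\omega/2)=1/k$. On $[0,t_1]$, let $u=1$ on the $k$ intervals of length $\omega$ centred at the odd multiples of $\pi$, and let $u=0$ elsewhere. Then $y(t_1)=1$ and $\dot y(t_1)=0$.

Continue with $u(t_1+r)=-u(t_1-r)$ up to time $2t_1$, and with $u=0$ afterwards. The output is even about $t_1$, so the process is admissible.

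Put $\mu=2/(1+\cos(\omega/2))$ and $p(s)=-1+\mu g(t_1-s)$. This has the form (2), since $g+\ddot g=1$ on $(0,\infty)$. We have $p\ge-1$ everywhere and $p=-1$ after $t_1$, and $p>1$ exactly on the positive pulses. So the process is a normal extremal.

Now take any admissible process, with intermediate time $\tilde t_1$. It satisfies $\int\tilde u=0$. Integrate the inequality $c(v)\ge\rho v-(|\rho|-1)_+$ with $\rho=-1+\mu g(\tilde t_1-s)$. This gives
$$J(\tilde u)\ge\mu-\int_0^{\tilde t_1}\big(\mu(1-\cos r)-2\big)_+dr.$$
Our extremal attains equality, and the right side is constant for $\tilde t_1$ near $2\pi k$. So the extremal is a local minimizer.

Its cost is $2k\omega=2\omega/(\omega+2\sin(\omega/2))$, which strictly decreases with $k$. At least $K-1$ of these extremals are therefore not optimal.

## References

[AM26] A. A. Agrachev and M. Motta. Second order optimality conditions for piecewise regular extremals in optimal control. arXiv:2607.10434, 2026.

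[BN91] H. Berestycki and L. Nirenberg. On the method of moving planes and the sliding method. *Bol. Soc. Brasil. Mat.*, 22:1–37, 1991.

[BT92] A. P. Buslaev and V. M. Tikhomirov. Spectra of nonlinear differential equations and widths of Sobolev classes. *Math. USSR-Sbornik*, 71:427–446, 1992.

[CNQR16] D. Chatterjee, M. Nagahara, D. E. Quevedo, and K. S. M. Rao. Characterization of maximum hands-off control. *Systems & Control Letters*, 94:31–36, 2016.

[CZ86] H.-F. Chen and Y.-M. Zhu. Stochastic approximation procedures with randomly varying truncations. *Scientia Sinica, Series A*, 29:914–926, 1986.

[DK11] A. V. Dmitruk and A. M. Kaganovich. Maximum principle for optimal control problems with intermediate constraints. *Computational Mathematics and Modeling*, 22:180–215, 2011.

[DSR+26] S. Dong, Z. Shen, R. Reiter, H. Huang, B. Gao, H. Chen, and W.-H. Chen. A fast semidefinite convex relaxation for optimal control problems with spatio-temporal constraints. arXiv:2601.03055, 2026.

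[IU19] V. Ivanova and R. Uluchev. Smoothest interpolation with boundary conditions in $W_2^3[a,b]$. *Ann. Sofia Univ., Fac. Math. and Inf.*, 106:153–174, 2019.

[Kar68] S. Karlin. *Total Positivity, Vol. I*. Stanford University Press, 1968.

[KSCN20] Y. Kumar, S. Srikant, D. Chatterjee, and M. Nagahara. Necessary conditions for sparse optimal control problems with intermediate constraints. arXiv:2012.11155, 2020.

[KZ66] S. Karlin and Z. Ziegler. Chebyshevian spline functions. *SIAM J. Numer. Anal.*, 3:514–543, 1966.

[LM67] E. B. Lee and L. Markus. *Foundations of Optimal Control Theory*. Wiley, 1967.

[MK11] D. Mellinger and V. Kumar. Minimum snap trajectory generation and control for quadrotors. In *IEEE International Conference on Robotics and Automation*, pages 2520–2525, 2011.

[NQN16] M. Nagahara, D. E. Quevedo, and D. Nešić. Maximum hands-off control: a paradigm of control effort minimization. *IEEE Trans. Automat. Control*, 61:735–747, 2016.

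[Pin88] A. Pinkus. On smoothest interpolants. *SIAM J. Math. Anal.*, 19:1431–1441, 1988.

[PS85] P. Pucci and J. Serrin. A mountain pass theorem. *J. Differential Equations*, 60:142–149, 1985.

[SW53] I. J. Schoenberg and A. Whitney. On Pólya frequency functions. III. *Trans. Amer. Math. Soc.*, 74:246–259, 1953.
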